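# On the sufficiency of the Csiszár sum equalities for 2-receiver discrete memoryless broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Csiszár sum lemma ties the past of one channel output to the future of the other, by one equality for each conditioning set of messages. We determine when these equalities are the only constraints, up to taking limits and with the messages allowed to be dependent. They characterize the laws of the input posteriors, on all finite channels whose receivers both have positive capacity, if and only if no conditioning set properly contains another. They characterize the input–output informations together with the two sides of each equality, on all finite channels, if and only if no conditioning set contains two incomparable ones. We then show that Nair's equality-constrained outer bound is exactly the UVW bound. Both equal a multi-letter region that becomes the capacity region when its messages are required to be independent.

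## I. Introduction

Several outer bounds for the broadcast channel [2], [3] take the past of one output and the future of the other as auxiliary variables. Nair [4] retains, as constraints on these two variables, the equalities given by the Csiszár sum lemma [1]. We ask the reverse question: *does a distribution that satisfies the equalities come, in the limit, from an actual past and an actual future?*

The answer depends on how the conditioning sets are ordered by inclusion. Theorems 1 and 2 find exactly the families of sets for which it is always yes, first for posterior distributions and then for information terms. For every other family we exhibit a valid inequality that the equalities miss. Theorem 3 evaluates the bound of [4].

The closest earlier work is the entropy characterization for two channels and one conditioning variable, due to Körner and Marton [6], [7, Ch. 15]. Gossner and Tomala [8] characterized laws of beliefs by an entropy condition, in one direction of time. Nair [5] reduced the bound of [3] to the UVW bound, but his reduction does not preserve the equalities of [4]. The UVW bound is not always tight [9] and can be improved using auxiliary receivers [10]. A capacity formula with unbounded auxiliary alphabets appears in [11].

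## II. Two receiver channel with possibly dependent messages

All alphabets are finite and logarithms are to base 2. We write $Y,Z$ for the outputs $Y_1,Y_2$ of [4]. Let $\mathcal A$ be a nonempty family of subsets of a finite index set $\mathcal K$, and write $U_A=(U_j)_{j\in A}$.

A *test distribution* is the law of a Markov chain $(U_{\mathcal K},W_1,W_2)\to X\to(Y,Z)$ over the channel. It is *balanced* if
$$I(W_2;Y|U_A,W_1)=I(W_1;Z|U_A,W_2)\qquad\text{for all }A\in\mathcal A.\tag{1}$$
It is *identified* if it arises from a chain $M_{\mathcal K}\to X^n\to(Y^n,Z^n)$, over $n$ memoryless uses, by setting
$$U_j=M_j,\quad W_1=(Q,Y^{Q-1}),\quad W_2=(Q,Z_{Q+1}^n),\quad (X,Y,Z)=(X_Q,Y_Q,Z_Q).$$
Here $Q$ is an independent uniform index, and the messages $M_j$ may be dependent. The sum lemma says that identified distributions are balanced.

Put $S_A=(U_A,W_1,W_2)$. The *posterior law* of a test distribution is the joint law of $X$ and the random probability vectors
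$$p(\,\cdot\,|U_A,W_1),\qquad p(\,\cdot\,|U_A,W_2),\qquad p(\,\cdot\,|S_A),\qquad A\in\mathcal A,$$
on the input alphabet. Its *profile* consists of the law of $X$ and the numbers
$$y_A=I(X;Y|U_A,W_1),\quad z_A=I(X;Z|U_A,W_2),\quad s_A=I(W_2;Y|U_A,W_1).$$
The profile is a weakly continuous linear function of the posterior law. A balanced distribution satisfies
$$y_A=I(X;Y|S_A)+s_A,\qquad z_A=I(X;Z|S_A)+s_A.\tag{2}$$
An identified one has $ny_A=I(X^n;Y^n|M_A)$ and $nz_A=I(X^n;Z^n|M_A)$.

A posterior law or profile is *realizable* if it is a limit of those of identified distributions.

To *share* a variable among several parties, regard it as an element of a cyclic group and give them uniformly random elements that sum to it. An incomplete set of shares is independent noise. This device comes from secret sharing [13], and a form of it is used for outer bounds in [14], [5].

**Lemma 1.** *Let $(L_B)_{B\subseteq\mathcal K}\to X^n\to(Y^n,Z^n)$. The posterior law computed with $(L_B)_{B\subseteq A}$ in place of $M_A$ is realizable.*

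*Proof.* For each nonempty $B$, share $L_B$ among the indices in $B$, and let $M_j$ collect the shares of $j$. Conditioned on any value of $L_\emptyset$, this gives an identified distribution with the required posteriors. The law in question is a mixture of these conditional laws. Concatenating independent blocks mixes posterior laws in proportion to the block lengths, so every mixture is realizable. ∎

A *bin index of rate $r$* of $S^N$ is its image under a uniformly random map into strings of $\lceil Nr+N^{3/4}\rceil$ bits. These maps are placed in $L_\emptyset$, and all information quantities are conditioned on them. We use the following form of the Slepian–Wolf argument [15].

**Lemma 2.** *Let $(S_i,T_i)$, $i\le N$, be independent pairs whose laws lie in a fixed finite set, and let $h$ be a bin index of $S^N$ of rate $r$. The following hold uniformly over the choice of these laws.*

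*(a) If $H(S^N|T^N)\le Nr+O(1)$, then $S^N$ can be decoded from $(h,T^N)$ with error probability $o(1)$.*

*(b) $H(S^N|h,T^N)\le (H(S^N|T^N)-Nr)^++o(N)$.*

*(c) If $H(S^N|T^N)\ge Nr$, then $I(h;T^N)=o(N)$.*

*Proof.* In (a), Chebyshev's inequality gives $-\log p(S^N|T^N)\le Nr+N^{3/4}/2$ with probability $1-o(1)$. The chance that another sequence meeting this bound lies in the same bin is at most $2^{-N^{3/4}/2}$.

For (b), append a bin index of rate $(H(S^N|T^N)/N-r)^+$ and use (a) with Fano's inequality. In (c), part (b) gives $H(h|T^N)\ge Nr-o(N)\ge H(h)-o(N)$. ∎

Finally, Pinsker's inequality, applied twice through $p(\cdot|G,S)$, gives for any variables $G,S$
$$\mathbb E\,\|p(\cdot|G)-p(\cdot|S)\|_1\le\sqrt{2H(S|G)}+\sqrt{2I(X;G|S)}.\tag{3}$$

## III. Two receiver channel with prescribed posteriors

**Theorem 1.** *The following are equivalent.*

*(i) On every channel whose receivers both have positive capacity, every balanced test distribution has a realizable posterior law.*

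*(ii) No member of $\mathcal A$ properly contains another.*

*Proof that (ii) implies (i).* We may assume that all $s_A>0$. To see this, take $X$ and $K$ independent and uniform on the input alphabet, regarded as a cyclic group. Let the $U_j$ be constant, and put $W_1=(K,E_1)$ and $W_2=(K+X,E_2)$, where $E_j$ is $X$ erased with probability $\epsilon_j$. The two sides of (1) are $\epsilon_1I(X;Y)$ and $\epsilon_2I(X;Z)$, which can be made equal and positive. Mix this distribution into the given one with arbitrarily small weight, giving the mixing flag to both $W_1$ and $W_2$.

*Construction.* Draw $n=bN$ independent copies of the test distribution and split them into $b$ blocks of length $N$. Bold letters denote blocks. We first let $N\to\infty$ with $b$ fixed.

Fix $A\in\mathcal A$ and write
$$P=(U_A,W_1),\quad F=(U_A,W_2),\quad S=(P,F),\quad s=s_A,\quad c=H(F|P,Y).$$
For block $t$, let $\alpha_t$ consist of a bin index of $\mathbf P_t$ of rate $H(P)$ and a bin index $g_t$ of $\mathbf F_t$ of rate $c$. Let $\beta_t$ consist of a bin index of $\mathbf F_t$ of rate $H(F)$ and one of $\mathbf P_t$ of rate $H(P|F,Z)$.

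Equality (1) says precisely that $\alpha_t$ and $\beta_t$ have the same rate, namely $\rho=H(S)-s$. Pad them to equal length and set
$$L=L_A=(\alpha_1,\ \alpha_2\oplus\beta_1,\ \dots,\ \alpha_b\oplus\beta_{b-1},\ \beta_b).$$
Chaining blocks so that two receivers decode in opposite directions is an idea from polar coding [12].

Do this for every $A\in\mathcal A$, using the same copies. By (ii), the set $A$ sees only $L_A$ and the bin maps in Lemma 1. It therefore suffices to show, for each $A$, that its three posteriors approach $p(\cdot|P_i)$, $p(\cdot|F_i)$ and $p(\cdot|S_i)$ in mean, on average over $i$.

*The past reveals $P_i$ and the future reveals $F_i$.* By Lemma 2(a), $\alpha_t$ yields $\mathbf P_t$, and together with $\mathbf Y_t$ it yields $\mathbf S_t$. This gives $\beta_t$ and then, using $L$, gives $\alpha_{t+1}$. The same argument runs backwards with $Z$. Hence, uniformly in $i$,
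$$H(P_i|L,Y^{i-1})\to0,\qquad H(F_i|L,Z_{i+1}^n)\to0.\tag{4}$$
Since $L$ is a function of $S^n$, we also have $I(X_i;L,Y^{i-1},Z_{i+1}^n|S_i)=0$. By (3), this settles the two-sided posterior.

*The past reveals nothing more.* Put $G_t=(L,\mathbf S_1,\dots,\mathbf S_{t-1})$ and $\delta_t=I(\mathbf S_t;G_t|\mathbf P_t,g_t)$. Since $G_t$ determines $\alpha_t$, we have $H(\mathbf P_t,g_t|G_t)=o(N)$. Lemma 2(b) gives $H(\mathbf S_t|\mathbf P_t,g_t)\le Ns+o(N)$. Moreover,
$$\sum_tH(\mathbf S_t|G_t)=H(S^n|L)\ge bNH(S)-(b+1)N\rho-o(N).$$
Combining these three facts,
$$\sum_t\delta_t\le N\rho+o(N).\tag{5}$$

Fix $m$, take $N$ divisible by $m$, and cut each block into $m$ equal windows. Let $J$ be window $j$ of block $t$, let $Y_-$ be the outputs in the earlier windows of that block, and put $T=(\mathbf P_t,Y_-,S_J)$.

For $i\in J$, the symbols of $Y^{i-1}$ outside $Y_-$ are obtained by independent noise from $\mathbf S_1,\dots,\mathbf S_{t-1}$ and $S_{J\cap[1,i)}$. Also, $S_i$ is independent of $(\mathbf P_t,Y_-,S_{J\cap[1,i)})$ given $P_i$. Hence
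$$
\begin{aligned}
\sum_{i\in J}I(S_i;L,Y^{i-1}|P_i)
&\le\sum_{i\in J}I(S_i;G_t|\mathbf P_t,Y_-,S_{J\cap[1,i)})\\
&\le I(T;G_t|\mathbf P_t)\\
&\le I(T;g_t)+\delta_t,
\end{aligned}
$$
where the last step uses the chain $T\to\mathbf S_t\to G_t$. Now
$$H(\mathbf F_t|T)=\frac Nm\big[(j-1)c+(m-j)(c+s)\big].$$
This is at least $Nc$ whenever $(m-j)s\ge c$, and then $I(T;g_t)=o(N)$ by Lemma 2(c). At most $\lceil c/s\rceil$ windows per block remain, and in these we bound each term by $H(S)$. With (5) and data processing, we obtain
$$\limsup_{N\to\infty}\frac1n\sum_iI(X_i;L,Y^{i-1}|P_i)\le\frac{m\rho}{b}+\frac{\lceil c/s\rceil H(S)}m .$$
Take $b=m^2$ and let $m\to\infty$. By (3) and (4), the forward posterior converges. The backward posterior is treated symmetrically.

*Proof that (i) implies (ii).* Suppose that $A\subsetneq B$ both lie in $\mathcal A$. Let $X=(\xi,\eta,\zeta)$, where $\xi,\eta$ are bits and $\zeta$ is a pair of bits. Let
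$$Y=(\xi\oplus\eta,\zeta),\qquad Z=(\xi,\tilde\zeta),$$
where $\tilde\zeta$ is $\zeta$ erased with probability $1/2$. We show that every identified distribution satisfies
$$H(Y|U_A,W_1)+H(Y|U_B,W_1)\le3+H(\eta,\zeta|U_B,W_1)+2H(\xi|U_A,W_2).\tag{6}$$

Let $E$ be the set of unerased positions. It is independent of the messages and the input, and its complement has the same law. Thus
$$
\begin{aligned}
H(\xi^n|M_A)&\le2H(\xi^n|\zeta_E,E,M_A)+I(\zeta_E;\zeta_{E^c}|E,M_A)\\
&\le2\sum_iH(\xi_i|M_A,Z_{i+1}^n)+2n-H(\zeta^n|M_A).
\end{aligned}
$$
Further, $H(\zeta^n|M_A)\ge H(Y^n|M_A)-n$, and
$$H(Y^n|M_B)\le H(\xi^n|M_A)+\sum_iH(\eta_i,\zeta_i|M_B,Y^{i-1}).$$
Together these give (6). Its terms are continuous in the posterior law, so it holds for all realizable laws.

Now take $X$ uniform and an independent uniform 3-bit key $K$. Put $W_1=(\eta,\zeta)\oplus K$ and $W_2=\xi$. Let $U_j=K$ for one $j\in B\setminus A$, and let the other $U$'s be constant. Both sides of (1) equal 1 for sets containing $j$, and 0 for all other sets. This distribution is balanced, yet (6) would read $4\le3$. ∎

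**Remark 1.** Take a single conditioning set and two receivers of positive capacity. Theorem 1 shows that any continuous identity or inequality for the posterior law, entropic or not, that holds for all identified distributions is a consequence of (1).

**Remark 2.** The limit is needed. For $Y=Z=X$ a uniform bit and $\mathcal A=\{\emptyset\}$, take $W_1=K$ and $W_2=K\oplus X$ with $K$ an independent uniform bit. An exactly uniform forward posterior forces an i.i.d. input, whose two-sided posterior cannot reveal $X$. Positive capacity is also needed, since with constant outputs the three posteriors of an identified distribution coincide.

## IV. Two receiver channel with prescribed information terms

When only the profile is prescribed, the conditioning sets may form any forest.

**Theorem 2.** *The following are equivalent.*

*(i) On every channel, every balanced test distribution has a realizable profile.*

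*(ii) No member of $\mathcal A$ contains two incomparable members of $\mathcal A$.*

*Proof that (ii) implies (i).* The members contained in any $A\in\mathcal A$ form a chain. Let $A^-$ be the predecessor of $A$ in this chain. For minimal $A$, take $S_{A^-}$ constant, $s_{A^-}=0$, $y_{A^-}=I(X;Y)$ and $z_{A^-}=I(X;Z)$. Since $y_A\le y_{A^-}$ and $z_A\le z_{A^-}$, equation (2) gives
$$s_A-s_{A^-}\le d_A:=\min\{I(S_A;Y|S_{A^-}),\,I(S_A;Z|S_{A^-})\}.$$

For members $B\subseteq A$ we choose numbers $t_{A,B}\in[0,d_B]$ that are nonincreasing in $A$ and satisfy $\sum_Bt_{A,B}=s_A$. This is done recursively.

- If $s_A\ge s_{A^-}$, keep the numbers chosen for $A^-$ and put $t_{A,A}=s_A-s_{A^-}$.
- Otherwise, multiply them by $s_A/s_{A^-}$ and put $t_{A,A}=0$.

Draw $n$ independent copies of the test distribution. Let $L_A$ contain, for each member $B\subseteq A$, a bin index of $S_B^n$ of rate $H(S_B|S_{B^-})-t_{A,B}$. For fixed $B$, take these indices to be prefixes of one long index. Then $L_A$ determines $L_B$ for every member $B\subseteq A$, so Lemma 1 applies with $L_A$ in place of $M_A$.

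Counting bits gives $H(S_A^n|L_A)\ge ns_A-o(n)$. The chain rule and Lemma 2(b) give the matching upper bound.

Since $t_{A,B}\le d_B$, the rate for $B$ is at least both $H(S_B|S_{B^-},Y)$ and $H(S_B|S_{B^-},Z)$. Successive use of Lemma 2(a) therefore decodes $S_A^n$ from $L_A$ and any one of $Y^n$, $Z^n$ or $(Y^{i-1},Z_{i+1}^n)$. Consequently
$$I(X^n;Y^n|L_A)=I(S_A^n;Y^n|L_A)+nI(X;Y|S_A)=ny_A+o(n),$$
and likewise for $Z$. By (3), the two-sided posterior converges to $p(\cdot|S_A)$. Hence $s_A$ is attained as well, by (2).

*Proof that (i) implies (ii).* Suppose that incomparable members $A,B$ lie inside a member $C$. Let $X=(\xi,\eta)$ be two bits and put $D=\xi\oplus\eta$. The output $Y$ shows $\xi$ or $D$, and $Z$ shows $\eta$ or $D$. Each choice is fair and is revealed to the receiver concerned. We show that every identified distribution satisfies
$$y_C\le(24y_A-18z_A+6)+(24z_B-18y_B+6).\tag{7}$$

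Colour the positions independently and uniformly with the colours $1,2,3,4$. Subscripts on $\xi,\eta,D$ now denote sets of colours, and entropies are conditioned on the colouring and on $M_A$. For every pair of colours $I$,
$$H(\xi_I,D_{I^c})=ny_A,\qquad H(\eta_I,D_{I^c})=nz_A.$$
Hence $H(D_{I^c})\ge n(z_A-\frac12)$ and $H(\xi_I|D_{I^c})\le n(y_A-z_A+\frac12)$. Since
$$nz_A\le H(X^n)\le H(D^n)+H(\xi_I|D_{I^c})+H(\xi_{I^c}|D_I),$$
we get $H(D^n)\ge n(3z_A-2y_A-1)$.

Han's inequality [16] says that the entropies of the $(k-1)$-subsets of $k$ variables sum to at least $k-1$ times their joint entropy. With $k=4$ and the symmetry of the colours, it gives $H(D_{234})\ge\frac34H(D^n)$. With $k=3$, it gives
$$
\begin{aligned}
3ny_A-3H(\xi_1)&\ge H(D_{23}|\xi_1)+H(D_{24}|\xi_1)+H(D_{34}|\xi_1)\\
&\ge2H(D_{234})-2H(\xi_1).
\end{aligned}
$$
Therefore $H(\xi^n|M_A)\le4H(\xi_1)\le n(24y_A-18z_A+6)$. The symmetric bound holds for $H(\eta^n|M_B)$. Now (7) follows from
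$$ny_C\le H(X^n|M_C)\le H(\xi^n|M_A)+H(\eta^n|M_B).$$

Take $\xi,\eta,K,K'$ to be independent uniform bits, and put $W_1=\xi\oplus K$ and $W_2=\eta\oplus K'$. Let $U_j=K$ for one $j\in A\setminus B$ and $U_{j'}=K'$ for one $j'\in B\setminus A$, with the other $U$'s constant. Both sides of (1) equal $1/2$ for sets containing both $j$ and $j'$, and 0 otherwise. But $y_A=z_B=y_C=\frac12$ and $z_A=y_B=1$, so (7) would read $\frac12\le0$. ∎

**Remark 3.** With $U=K$ and $V=K'$, the last example satisfies the independence condition and all seven equalities of [4, Lemma 1]. That list therefore does not imply (7).

## V. Two receiver channel with a common message and two private messages

One might hope that inequalities such as (6) and (7) tighten the bound of [4]. We now determine both that bound and the region obtained by using only actual pasts and futures.

Let $\mathcal K=\{0,1,2\}$, and let $\mathcal A$ consist of all its subsets. Rates are nonnegative. For a test distribution, define
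$$
\begin{aligned}
r_0&=\min_{A\subseteq\{1,2\}}\min\{I(U_0;Y|U_A,W_1),\,I(U_0;Z|U_A,W_2)\},\\
r_1&=\min_{A\subseteq\{0,2\}}I(U_1;Y|U_A,W_1),\\
r_2&=\min_{A\subseteq\{0,1\}}I(U_2;Z|U_A,W_2).
\end{aligned}\tag{8}
$$

**Bound 1** ([4, Lemma 2]). *Take the union of the triples with $R_j\le r_j$ over balanced test distributions in which $U_0,U_1,U_2$ are independent, all terms within each line of (8) are equal, and*
$$I(U_B;U_C|S_A,Y)=I(U_B;U_C|S_A,Z)\tag{9}$$
*for all $A\subseteq\mathcal K$, $B\subseteq\{0,1\}$ and $C\subseteq\{0,2\}$.*

**Bound 2** (UVW, [5]). *Take the union, over $(U,V,W)\to X\to(Y,Z)$, of the triples satisfying*
$$
\begin{aligned}
R_0&\le\mu:=\min\{I(W;Y),I(W;Z)\},\\
R_0+R_1&\le\mu+I(U;Y|W),\\
R_0+R_2&\le\mu+I(V;Z|W),\\
R_0+R_1+R_2&\le\mu+I(U;Y|W)+I(X;Z|U,W),\\
R_0+R_1+R_2&\le\mu+I(V;Z|W)+I(X;Y|V,W).
\end{aligned}
$$

This union is closed, because its auxiliaries have cardinality bounds [5].

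Let $\mathcal D$ be the closure of the triples with $R_j\le r_j$ for some identified distribution. Explicitly, for some $n$ and some joint law of $(M_0,M_1,M_2,X^n)$,
$$
\begin{aligned}
nR_0&\le\min_{A\subseteq\{1,2\}}\min\{I(M_0;Y^n|M_A),\,I(M_0;Z^n|M_A)\},\\
nR_1&\le\min_{A\subseteq\{0,2\}}I(M_1;Y^n|M_A),\qquad
nR_2\le\min_{A\subseteq\{0,1\}}I(M_2;Z^n|M_A).
\end{aligned}
$$
If the messages are required to be independent, every minimum occurs at $A=\emptyset$. The formula is then the usual multi-letter expression for the capacity region, given by Fano's inequality and independent random codebooks.

**Theorem 3.** *For every channel, Bound 1, Bound 2 and $\mathcal D$ are the same region.*

This follows from the next three claims.

**Claim 1.** *Bound 1 and $\mathcal D$ are contained in Bound 2.*

*Proof.* Given any balanced distribution, put $W=S_0$, $U=U_1$ and $V=U_2$. By (2),
$$\mu\ge r_0+s_0,\qquad I(U;Y|W)\ge r_1+s_{01}-s_0,\qquad I(X;Z|U,W)\ge r_2-s_{01}.$$
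The partial sums give the first, second and fourth constraints of Bound 2. The other two follow by symmetry. ∎

**Claim 2.** *Bound 2 is contained in Bound 1.*

*Proof.* Take a triple in Bound 2. We may assume that $U$ and $V$ contain $W$. Put
$$\sigma=\mu-R_0,\qquad c_Y=I(X;Y|W)+\sigma,\qquad c_Z=I(X;Z|W)+\sigma.$$
Write $R_1=\theta_1c_Y$ and $R_2=\theta_2c_Z$ with $\theta_j\in[0,1]$.

*Two-sided information.* For an auxiliary $\Sigma$ containing $W$, let
$$\lambda(\Sigma)=c_Y-R_1-I(X;Y|\Sigma),\qquad\lambda'(\Sigma)=R_2-I(X;Z|\Sigma).$$
We seek $\Sigma_{01}$ with $\lambda=\lambda'\ge0$. Bound 2 gives $\lambda(U)\ge\max\{0,\lambda'(U)\}$. Let $E$ consist of $W$ and a copy of $X$ revealed with probability $\theta_1$. Then
$$\lambda(E)=(1-\theta_1)\sigma,\qquad\lambda'(E)-\lambda(E)=(\theta_1+\theta_2-1)c_Z.$$
If $\theta_1+\theta_2\ge1$, a flagged mixture of $U$ and $E$ serves as $\Sigma_{01}$. Otherwise, raise $\theta_2$ to $1-\theta_1$, which can only increase $R_2$, and take $\Sigma_{01}=E$. Obtain $\Sigma_{02}$ symmetrically.

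Set the following targets.

| $A$ | $\{0\}$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,1,2\}$ |
|---|---|---|---|---|
| $\Sigma_A$ | $W$ | $\Sigma_{01}$ | $\Sigma_{02}$ | $(X,\Sigma_{01},\Sigma_{02})$ |
| $y_A$ | $c_Y$ | $c_Y-R_1$ | $R_1$ | $0$ |
| $z_A$ | $c_Z$ | $R_2$ | $c_Z-R_2$ | $0$ |

For $A\subseteq\{1,2\}$, write $A^+=A\cup\{0\}$ and put
$$\Sigma_A=\Sigma_{A^+},\qquad y_A=y_{A^+}+R_0,\qquad z_A=z_{A^+}+R_0.$$
Both targets are nonincreasing in $A$, with $y_\emptyset\le I(X;Y)$ and $z_\emptyset\le I(X;Z)$. For every $A$,
$$y_A-I(X;Y|\Sigma_A)=z_A-I(X;Z|\Sigma_A)\ge0.\tag{10}$$

*One-sided information.* We next build $P_A$ with $I(X;Y|P_A)=y_A$. We use fresh coins, independent of the variables so far, and condition on them throughout.

- $P_0$ reveals $W$ with the probability that gives $y_0$.
- For $j=1,2$, $P_{0j}$ contains $P_0$ and reveals $\Sigma_{0j}$ with the probability that gives $y_{0j}$.
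- $P_{012}=\Sigma_{012}$.
- For $A\subseteq\{1,2\}$, $P_A$ is $P_{A^+}$ erased with probability $R_0/(I(X;Y)-y_{A^+})$, read as 0 if $R_0=0$.

These probabilities exist by (10) and the bounds preceding it. The erasure probabilities in the last item are nonincreasing in $A$, so we take those erasure events to be nested. Then $P_A$ is a function of $\Sigma_A$, and also of $P_B$ whenever $A\subseteq B$. Build $F_A$ in the same way, with $I(X;Z|F_A)=z_A$.

*Assembly.* For each $A$, share $P_A$ among $W_1$ and the $U_j$ with $j\in A$. Share $F_A$ among $W_2$ and those $U_j$, and share $\Sigma_A$ among $W_1$, $W_2$ and those $U_j$. Give the coins to both $W_1$ and $W_2$.

Every sharing involves a $W$, so the $U_j$ are independent. Up to independent noise and the coins, $(U_A,W_1)$, $(U_A,W_2)$ and $S_A$ are equivalent to $P_A$, $F_A$ and $\Sigma_A$ respectively. Thus (10) gives (1). Differences of the targets show that all terms in the three lines of (8) equal $R_0$, $R_1$ and $R_2$ respectively.

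It remains to check (9). Put $\phi(A)=y_A-z_A$. By the chain rule and (10), the two sides of (9) differ by
$$\phi(A\cup B)+\phi(A\cup C)-\phi(A)-\phi(A\cup B\cup C).$$
This vanishes, because $\phi$ ignores the index 0 and the table gives $\phi(01)+\phi(02)=\phi(0)+\phi(012)$. ∎

**Claim 3.** *Bound 2 is contained in $\mathcal D$.*

*Proof.* Apply the construction of Theorem 2 to the distribution of Claim 2 and the forest $\{\{0\},\{0,1\},\{0,2\}\}$. It gives an i.i.d. input $X^n$ and variables $L_0,L_{01},L_{02}$, in each of which we include the bin maps. Put $L_{012}=(X^n,L_{01},L_{02})$.

Fix $\epsilon>0$. For large $n$, these four variables attain the targets in the table to within $\epsilon/2$. Since $I(X;Y)-c_Y\ge R_0$ and $I(X;Z)-c_Z\ge R_0$,
$$\min\{I(L_0;Y^n),\,I(L_0;Z^n)\}\ge n(R_0-\epsilon/2).\tag{11}$$

Draw a table with $\lceil2^{Nn(R_0-\epsilon)^+}\rceil$ independent rows, each made of $N$ independent copies of $L_{012}$. Choose a row $J$ uniformly and transmit its input sequence. For $A\subseteq\{1,2\}$, let $\Gamma_A$ be the table of all the $L_{A^+}$ entries. Apply Lemma 1, attaching $\Gamma_A$ to the set $A$ and $J$ to the set $\{0\}$.

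The set $A^+$ knows $J$, so it sees $N$ copies of $L_{A^+}$ and some irrelevant rows. Its two informations per channel use are therefore within $\epsilon/2$ of $y_{A^+}$ and $z_{A^+}$.

The index $J$ is independent of the tables. By (11) and the random coding theorem, either receiver decodes it given $\Gamma_\emptyset$ as $N\to\infty$. Withholding $J$ therefore adds $(R_0-\epsilon)^++o(1)$ to both informations.

Letting $N\to\infty$ and then $\epsilon\to0$, we approach the targets $y_A,z_A$ for all eight sets. Their differences are the terms of (8), so the triple lies in $\mathcal D$. ∎

**Remark 4.** When $R_0=0$, the variable $U_0$ can be dropped from the construction in Claim 2. Hence the private-message bound [4, Lemma 1] equals Bound 2 at $R_0=0$, which is the UV bound of [2] by [5, Claim 3].

**Remark 5.** Theorem 3 shows that no condition satisfied by all identified distributions, whatever its form, can tighten Bound 2 when the rates are bounded through (8). An improvement must use a further property of codes, such as the independence of the messages in combination with the structure of the past and the future.

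## VI. Conclusion

Up to limits, and with dependent messages allowed, the Csiszár sum equalities describe the posterior laws on all channels with two receivers of positive capacity exactly when the conditioning sets form an antichain. They describe the profiles on all channels exactly when these sets form a forest. The outer bound built from the equalities is the UVW bound, which is also a multi-letter capacity formula with the independence of the messages removed. A description of the realizable profiles for families that are not forests is left open.

## References

[1] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[2] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] Y. Liang, G. Kramer, and S. Shamai, "Capacity outer bounds for broadcast channels," *Proc. IEEE Inf. Theory Workshop*, 2008.

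[4] C. Nair, "An outer bound for 2-receiver discrete memoryless broadcast channels," arXiv:0807.3593, 2008.

[5] C. Nair, "A note on outer bounds for broadcast channel," arXiv:1101.0640, 2011.

[6] J. Körner and K. Marton, "Images of a set via two channels and their role in multi-user communication," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[8] O. Gossner and T. Tomala, "Empirical distributions of beliefs under imperfect observation," *Math. Oper. Res.*, vol. 31, 2006.

[9] Y. Geng, A. Gohari, C. Nair, and Y. Yu, "On Marton's inner bound and its optimality for classes of product broadcast channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

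[11] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[12] M. Mondelli, S. H. Hassani, I. Sason, and R. Urbanke, "Achieving Marton's region for broadcast channels using polar codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," *Proc. IEEE Globecom*, 1987.

[14] C. Nair and Z. V. Wang, "On the inner and outer bounds for 2-receiver discrete memoryless broadcast channels," arXiv:0804.3825, 2008.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[16] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.
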